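\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\dbE{\mathbb E}\def\dbP{\mathbb P}\def\dbR{\mathbb R}\def\dbF{\mathbb F}
\def\sU{\mathscr U}\def\sL{\mathscr L}\def\sA{\mathscr A}\def\sH{\mathscr H}\def\sK{\mathscr K}
\def\cF{\mathcal F}\def\cE{\mathcal E}\def\cC{\mathcal C}\def\cH{\mathcal H}
\def\BQ{\mathbf Q}\def\BS{\mathbf S}\def\BR{\mathbf R}\def\one{\mathbf 1}
\def\lan{\langle}\def\ran{\rangle}\def\les{\leqslant}\def\ges{\geqslant}
\def\e{\varepsilon}\def\wt{\widetilde}

\begin{document}

\title{\bf Stochastic Linear Quadratic Controls with a Nonlinear Recursive\\ Cost Functional: Solvability and Convexity of the Generator}
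\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study stochastic linear quadratic (LQ) problems whose cost is defined by a backward stochastic differential equation (BSDE) with a nonlinear Lipschitz generator. Controls are only square integrable, so the data of the BSDE are only in $L^1$. For a deterministic generator, we prove that all problems with deterministic data satisfying the standard positivity condition are open-loop solvable if and only if the generator is convex, and closed-loop solvable by affine strategies if and only if it is affine. The sufficiency parts hold for bounded random coefficients, random generators and indefinite weights, under a uniform convexity condition and with nonhomogeneous terms having a moment of order greater than two. The optimal control then also has such a moment, and it is characterized by a forward-backward system and by a stochastic Riccati equation.

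\medskip

\noindent{\bf Keywords.} Linear quadratic control, nonlinear recursive cost, convex generator, higher integrability, forward-backward stochastic differential equation, stochastic Riccati equation.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 60H10.

\section{Introduction.}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\dbP)$ carrying a one-dimensional standard Brownian motion $W$. For an initial time $t\in[0,T)$, let $\dbF=\{\cF_s\}_{s\in[t,T]}$ be the augmented filtration of $W(\cdot)-W(t)$, and write $\dbE_\tau=\dbE[\,\cdot\,|\cF_\tau]$. All processes are $\dbF$-progressively measurable, and all stopping times take values in $[t,T]$. The $\dbR^n$-valued state is governed by
\begin{equation}\label{state}
dX=(AX+Bu+b)ds+(CX+Du+\sigma)dW,\quad s\in[t,T],\qquad X(t)=x.
\end{equation}
The $\dbR^m$-valued control $u$ is taken from $\sU^2$, where
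$$\sU^p=\Big\{u\Bigm|\|u\|_{\sU^p}^p\equiv\dbE\Big(\int_t^T|u|^2ds\Big)^{p/2}<\infty\Big\},\qquad\sU^{2+}=\bigcup_{p>2}\sU^p.$$
Likewise $L^{p+}=\bigcup_{p'>p}L^{p'}(\dbP)$. The terminal and running costs are
\begin{equation}\label{data}
\begin{aligned}
\xi&=\lan GX(T),X(T)\ran+2\lan g,X(T)\ran,\\
f&=\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran+2\lan q,X\ran+2\lan r,u\ran.
\end{aligned}
\end{equation}
The recursive cost is $J(t,x;u)=Y(t)$, where
\begin{equation}\label{BSDE}
dY=-[h(s,Y,Z)+f]ds+ZdW,\quad s\in[t,T],\qquad Y(T)=\xi.
\end{equation}
We call $h$ the {\it generator}. The following two hypotheses are in force throughout.

\medskip

{\bf(H1)} The processes $A,B,C,D,Q,S,R$ and the $\cF_T$-measurable matrix $G$ are bounded, and $Q,R,G$ are symmetric. The vector $g$ is $\cF_T$-measurable, and for some $\gamma>1$,
$$\Xi\equiv1+|g|^2+\Big(\int_t^T(|b|+|q|)ds\Big)^2+\int_t^T(|\sigma|^2+|r|^2)ds\in L^\gamma(\dbP).$$

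{\bf(H2)} For each $(y,z)\in\dbR^2$, $h(\cdot,y,z)$ is a process, and for some constant $L$,
$$|h(s,0,0)|\les L,\qquad|h(s,y,z)-h(s,y',z')|\les L(|y-y'|+|z-z'|).$$

For $u\in\sU^2$ the pair $(\xi,f)$ is merely integrable, and \eqref{BSDE} may have no solution. In Section 2 we define $J(t,x;u)\in[-\infty,\infty]$ by truncation. This allows us to pose the following problem.

\medskip

{\bf Problem (LQR).} Given $(t,x)$, find $\bar u\in\sU^2$ such that $J(t,x;\bar u)$ is finite and
$$J(t,x;\bar u)=\inf_{u\in\sU^2}J(t,x;u).$$

By the {\it standard condition} we mean that, for some $\delta>0$,
\begin{equation}\label{standard}
G\ges0,\qquad\begin{pmatrix}Q&S^\top\\ S&R-\delta I\end{pmatrix}\ges0.
\end{equation}
It places no restriction on $q,r,g$.

Recursive criteria go back to Duffie--Epstein \cite{DE} and to the $g$-expectation of Peng \cite{Peng}. Nonlinear generators are the main reason for using them. For instance, $h=L|z|$ describes ambiguity about the drift (Chen--Epstein \cite{CE}). Existence of optimal controls for recursive costs with a compact control set was studied by Buckdahn--Labed--Rainer--Tamer \cite{BLRT}. Yong \cite{Yong} initiated LQ control under a nonlinear $g$-expectation. As explained in \cite{LY}, that work needs controls in $\sU^p$ with $p>2$, and obtains a Riccati equation only in a special case.

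Li--Yong \cite{LY} reached $p=2$ for the linear generator $h=E(s)y+F(s)z$, with deterministic data and positive semi-definite weights. They characterized open-loop solvability by a forward-backward stochastic differential equation (FBSDE), and closed-loop solvability by a Riccati equation. They noted that the problem transforms into a classical one whose minimizer need not be admissible, and they left open whether uniform convexity implies solvability. The infinite horizon case is treated in \cite{LY2}. Ma--Liu--Meng \cite{MLM} allow random coefficients, indefinite weights and jumps, for homogeneous data and a linear generator with deterministic $F$. Under uniform convexity and an invertibility condition on the jumps, they solve the Riccati equation. They show that the infimum is attained exactly when the minimizer of the transformed problem is square integrable under $\dbP$, a bounded feedback gain being a sufficient condition.

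We determine how far this theory extends to nonlinear generators. Our main results are the following.

\medskip

$\bullet$ {\it Classification} (Theorem \ref{T-class}). Let $h$ be deterministic. All problems with deterministic data satisfying \eqref{standard} are open-loop solvable if and only if $h(s,\cdot,\cdot)$ is convex for a.e.\ $s$. They are all closed-loop solvable if and only if it is affine for a.e.\ $s$.

\medskip

$\bullet$ {\it Removal of the $L^1$ difficulty} (Theorem \ref{T-stop}). Let $h$ be convex, and let one of its affine minorants give a uniformly convex cost. Then every control of finite cost can be switched off at a stopping time so that the cost does not increase and the new control lies in a fixed ball of $\sU^p$, for some $p>2$.

\medskip

$\bullet$ {\it Convex generators} (Theorems \ref{T-open} and \ref{T-convex}). If moreover $J$ is convex on $\sU^{2+}$, optimal controls exist and are characterized by an FBSDE in which $(E,F)$ is an unknown element of the subdifferential $\partial h(s,Y,Z)$. If every affine minorant gives a uniformly convex cost, the optimal control is unique and is also characterized by a Riccati equation. Here $h$ may be random and nonsmooth, and the weights may be indefinite.

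\medskip

$\bullet$ {\it Affine generators} (Theorem \ref{T-affine}). Uniform convexity implies open-loop and closed-loop solvability, with all data random. This answers the question of \cite{LY}. It also shows that, without jumps, the attainment condition of \cite{MLM} always holds under their hypotheses. For deterministic data the gain is bounded, and the answer can also be drawn from Girsanov's theorem and \cite{SLY}. The new case is that of random coefficients, where the gain may be unbounded.

\medskip

Section 2 defines the cost and the notions of solvability. Section 3 contains the reduction to $\sU^p$. Sections 4 and 5 treat open-loop and closed-loop solvability. Section 6 proves the classification, and Section 7 concludes. The letter $K$ denotes a positive constant whose value may change.

\section{Nonlinear BSDEs with $L^1$ Data and the Formulation of the Problem.}

Let $\sL^p$ be the space of pairs $\Gamma=(\xi,f)$, not necessarily of the form \eqref{data}, normed by the $L^p$ norm of $|\xi|+\int_t^T|f|ds$. Put $\sL^{1+}=\bigcup_{p>1}\sL^p$. By \cite{BDHPS}, for $p>1$ and $\Gamma\in\sL^p$, equation \eqref{BSDE} has a unique solution with $\sup|Y|$ and $(\int|Z|^2ds)^{1/2}$ in $L^p$, and the solution is Lipschitz in $\Gamma$ for these norms. The same holds for Lipschitz systems. We write $\cE(\Gamma)=Y(t)$. For $2<p\les2\gamma$, the map $u\mapsto(\xi,f)$ given by \eqref{data} is continuous from $\sU^p$ to $\sL^{p/2}$.

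For processes $E,F$ bounded by $L$, set
$$\Phi(s,\tau)=\exp\Big(\int_\tau^sFdW+\int_\tau^s\big(E-\tfrac12F^2\big)ds'\Big).$$
The following standard bounds hold for each $k\in\dbR$, uniformly in $(E,F)$:
\begin{equation}\label{Phi}
\dbE_\tau\sup_{s\ges\tau}\Phi(s,\tau)^k\les K,\qquad
\dbE_s\sup_{s'\in[s,s+\kappa]}|\Phi(s',s)-1|^2+|\dbE_s\Phi(s+\kappa,s)-1|\les K\kappa.
\end{equation}
We shall often use the linearization of \cite{EPQ}, also on subintervals of $[t,T]$.

\begin{lemma}\label{L-lin}
Let $Y,Y'$ correspond to $(\xi,f),(\xi',f')\in\sL^{1+}$. For some $E,F$ bounded by $L$,
\begin{equation}\label{lin}
Y'(\tau)-Y(\tau)=\dbE_\tau\Big[\Phi(T,\tau)(\xi'-\xi)+\int_\tau^T\Phi(s,\tau)(f'-f)ds\Big].
\end{equation}
If $\xi'\ges\xi$ and $f'\ges f$, then
\begin{equation}\label{strict}
Y'(\tau)-Y(\tau)\ges\frac1K\Big\{\dbE_\tau\Big[\Big(\xi'-\xi+\int_\tau^T(f'-f)ds\Big)^{1/2}\Big]\Big\}^2.
\end{equation}
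\end{lemma}

\begin{proof}
Use difference quotients to write $h(s,Y',Z')-h(s,Y,Z)=E(Y'-Y)+F(Z'-Z)$, and apply It\^o's formula to $\Phi(Y'-Y)$. The local martingale is a martingale by \eqref{Phi} and H\"older's inequality. For \eqref{strict}, bound $\Phi(s,\tau)$ below by its infimum over $s$, and use the Cauchy--Schwarz inequality and \eqref{Phi} with $k=-1$.
\end{proof}

The zero process corresponds to the data $(0,-h(\cdot,0,0))$. Hence \eqref{lin} also represents a single solution $Y'$.

Following the truncation idea of \cite{Peng,LY}, for $\Gamma\in\sL^1$ we define
\begin{equation}\label{trunc}
\cE(\Gamma)=\lim_{j\to\infty}\lim_{k\to\infty}\cE(\Gamma^{j,k}),\qquad\Gamma^{j,k}=(-j)\vee(\Gamma\wedge k),
\end{equation}
where both components are truncated. Both limits are monotone, and $\cE$ is nondecreasing. On $\sL^{1+}$, \eqref{trunc} agrees with the earlier definition, by dominated convergence. For $u\in\sU^2$ we set $J(t,x;u)=\cE(\xi,f)$ with $(\xi,f)$ as in \eqref{data}, and often write $J(u)$. For a linear generator this is the weighted expectation used in \cite{LY}, whenever the latter is defined.

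\begin{lemma}\label{L-mono}
If $\Gamma_i\in\sL^{1+}$ increases to $\Gamma\in\sL^1$, then $\cE(\Gamma_i)\uparrow\cE(\Gamma)$.
\end{lemma}

\begin{proof}
We have $0\les\Gamma^{j,k}-\Gamma\wedge k\les(\Gamma_1^--j)^+$. So $\cE(\Gamma^{j,k})\to\cE(\Gamma\wedge k)$ as $j\to\infty$, uniformly in $k$. By dominated convergence,
$\cE(\Gamma)=\sup_k\cE(\Gamma\wedge k)=\sup_k\sup_i\cE(\Gamma_i\wedge k)=\sup_i\cE(\Gamma_i)$.
\end{proof}

\begin{definition}
Problem (LQR) is {\it open-loop solvable} at $(t,x)$ if it has an optimal control. An {\it affine strategy} is a pair $(\Psi,v)$, where $v\in\sU^2$ and $\Psi$ is an $\dbR^{m\times n}$-valued process with $\int_t^T|\Psi|^2ds<\infty$ a.s. With $u=\Psi X+v$, \eqref{state} is a linear equation with a unique continuous adapted solution, and $u$ is called the {\it outcome}. The problem is {\it closed-loop solvable} at $t$ if the outcome of one affine strategy is an optimal control for every $x\in\dbR^n$.
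\end{definition}

In Sections 3--5 the generator is convex.

\medskip

{\bf(H3)} The map $(y,z)\mapsto h(s,y,z)$ is convex, $ds\times d\dbP$-a.e.

\medskip

Let $\sA$ be the set of {\it affine minorants} of $h$. These are the triples of processes $a=(E,F,c)$ with $\int_t^T|c|ds\in L^{1+}$ and
$$h(s,y,z)\ges E(s)y+F(s)z+c(s)\quad\hbox{for all }(y,z),\quad ds\times d\dbP\hbox{-a.e.}$$
Necessarily $|E|,|F|\les L$ and $c\les L$. Let $\beta_a(s,\tau)=\exp\int_\tau^sEds'$, and let $\dbP^a$ be the Girsanov measure under which $W-\int Fds$ is a Brownian motion. By \eqref{Phi}, for $0<p'<p$,
\begin{equation}\label{change}
\|\cdot\|_{L^{p'}(\dbP^a)}\les K\|\cdot\|_{L^p(\dbP)},\qquad\|\cdot\|_{L^{p'}(\dbP)}\les K\|\cdot\|_{L^p(\dbP^a)}.
\end{equation}
With $(\xi,f)$ as in \eqref{data}, put
$$\cC_a(\tau;u)=\beta_a(T,\tau)\xi+\int_\tau^T\beta_a(s,\tau)(f+c)ds,\qquad J_a(u)=\dbE^a\cC_a(t;u).$$
We write $\cC^0_a$ and $J^0_a$ when $x,b,\sigma,q,r,g,c$ are all replaced by zero. Part (i) below is the dual representation of \cite{EPQ}.

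\begin{lemma}\label{L-dual}
Let {\rm(H3)} hold.

{\rm(i)} For $(\xi,f)\in\sL^{1+}$,
$$\cE(\xi,f)=\max_{a\in\sA}\dbE^a\Big[\beta_a(T,t)\xi+\int_t^T\beta_a(s,t)(f+c)ds\Big].$$
Every process $(E,F)\in\partial h(s,Y,Z)$, together with $c=h(s,Y,Z)-EY-FZ$, attains the maximum. In particular, $\cE$ is convex on $\sL^{1+}$, and $J=\max_aJ_a$ on $\sU^{2+}$.

{\rm(ii)} If $u\in\sU^2$ and $J(u)<\infty$, then $\dbE^a[\cC_a(t;u)^+]<\infty$ and $J_a(u)\les J(u)$ for all $a\in\sA$.
\end{lemma}

\begin{proof}
(i) For $a\in\sA$, the pair $(Y,Z)$ solves the linear BSDE with coefficients $E,F$ and free term $f+h(s,Y,Z)-EY-FZ$. This term is at least $f+c$, with equality for the stated choice. Such a choice exists: take the subgradient of least norm.

(ii) Apply (i) to $\Gamma^{j,k}$ and use monotone convergence, first in $k$ and then in $j$.
\end{proof}

Let $\sH_a$ be the Hilbert space of controls with $\dbE^a\int_t^T|u|^2ds<\infty$. It contains $\sU^{2+}$ as a dense subspace, but in general it neither contains $\sU^2$ nor is contained in it. We call $a$ {\it uniformly convex} if, for some $\delta>0$,
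\begin{equation}\label{UC}
J^0_a(u)\ges\delta\,\dbE^a\int_t^T|u|^2ds
\end{equation}
for all bounded $u$, or equivalently for all $u\in\sH_a$. The measure on the right has to be $\dbP^a$. Indeed, for deterministic $F\ne0$ the density is not bounded away from zero, so \eqref{UC} with $\dbE$ on the right is impossible. We use the following two conditions.

\medskip

{\bf(H4)} Some $a\in\sA$ is uniformly convex, and $J(t,x;\cdot)$ is convex on $\sU^{2+}$.

\medskip

{\bf(H4)$'$} Every $a\in\sA$ is uniformly convex, with $\delta$ possibly depending on $a$.

\medskip

Clearly \eqref{standard} implies (H4)$'$, and (H4)$'$ implies (H4) for every $x$, by Lemma \ref{L-dual}(i). If $h$ is affine, all its minorants have the same $(E,F)$, and both conditions reduce to \eqref{UC}.

Condition (H4)$'$ allows negative weights. For example, let $dX=udW$, $\xi=X(T)^2$, $f=-\rho u^2$ and $h=L|z|$. The $\dbP^a$-drift of $e^{2L^2(s-T)}X^2$ is at least $\frac12e^{-2L^2T}u^2$, so (H4)$'$ holds for $\rho<\frac12e^{-2L^2T}$.

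\section{A Reduction to Controls with Higher Integrability.}

We first show that finite cost forces finite weighted energy. For indefinite weights this is not immediate, because \eqref{UC} is available only on $\sH_a$. The argument is in the spirit of the truncation method for very weak solutions of elliptic systems \cite{Lewis}.

\begin{lemma}\label{L-domain}
Let {\rm(H3)} hold and let $a\in\sA$ be uniformly convex. If $u\in\sU^2$ and $J(u)<\infty$, then $u\in\sH_a$.
\end{lemma}

\begin{proof}
Let $X^0$ solve \eqref{state} with $x=0$ and $b=\sigma=0$, and put
$$N(s)=\sup_{[t,s]}|X^0|^2+\int_t^s|u|^2ds'.$$
Then $N(T)\in L^1(\dbP)$. The process $X-X^0$ is the uncontrolled state, so $\Xi_0\equiv\Xi+\sup|X-X^0|^2\in L^\gamma$. Thus
$$|\cC_a(t;u)-\cC^0_a(t;u)|\les K\Big(\Xi_0+\sqrt{\Xi_0N(T)}+\int_t^T|c|ds\Big)\in L^{1+}.$$
By \eqref{change} and Lemma \ref{L-dual}(ii), $\nu\equiv\dbE^a[\cC^0_a(t;u)^+]$ is finite.

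For $\lambda>0$, let $\tau=\inf\{s:N(s)>\lambda\}\wedge T$ and $u_\lambda=u\one_{[t,\tau]}\in\sH_a$. Off the event $\{N(T)>\lambda\}=\{\tau<T\}$ we have $u_\lambda=u$. On this event $N(\tau)=\lambda$ and the control vanishes after $\tau$, so $\dbE^a_\tau|\cC^0_a(t;u_\lambda)|\les K\lambda$. Set $\mu(\lambda)=\dbE^a[N(T)\wedge\lambda]=\dbE^aN(\tau)$. The state estimate under $\dbP^a$ and \eqref{UC} give, for some $K_1>1$ and a.e.\ $\lambda$,
$$\mu(\lambda)\les K\dbE^a\int_t^T|u_\lambda|^2ds\les KJ^0_a(u_\lambda)\les K_1\big[\nu+\lambda\dbP^a(N(T)>\lambda)\big]=K_1[\nu+\lambda\mu'(\lambda)].$$
Since $\mu$ is Lipschitz, $\lambda^{-1/K_1}[\mu(\lambda)-K_1\nu]$ is nondecreasing.

On the other hand, for $0<\e<1/K_1$ we have $\mu(\lambda)\les\lambda^\e\dbE^a[N(T)^{1-\e}]$, and this expectation is finite by \eqref{change}. Hence the nondecreasing function tends to $0$ as $\lambda\to\infty$. It follows that $\mu\les K_1\nu$, and so $\dbE^aN(T)\les K_1\nu$.
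\end{proof}

In particular, for an affine generator satisfying \eqref{UC}, the domain $\{u\in\sU^2:J(u)\hbox{ is finite}\}$ considered in \cite{LY} is exactly $\sU^2\cap\sH_a$. The next theorem is the main step. It uses neither optimality of $u$ nor convexity of $J$.

\begin{theorem}\label{T-stop}
Let {\rm(H1)--(H3)} hold and let some $a_0\in\sA$ be uniformly convex. There are $p\in(2,2\gamma]$ and $K>0$ with the following property. For every $x$ and every $u\in\sU^2$ with $J(t,x;u)<\infty$, there is a stopping time $\tau^*$ such that $u^*=u\one_{[t,\tau^*]}$ satisfies
\begin{equation}\label{ball}
\|u^*\|_{\sU^p}\les K(1+|x|)
\end{equation}
and $J(t,x;u^*)\les J(t,x;u)$. The last inequality is strict unless $u^*=u$.
\end{theorem}

\begin{proof}
Write $a_0=(E_0,F_0,c_0)$. After decreasing $\gamma>1$, we have $\Xi_1\equiv\Xi+\int_t^T|c_0|ds\in L^\gamma$. Define the continuous processes
$$M(s)=\big(\dbE_s[\Xi_1^\gamma]\big)^{1/\gamma}\ges1,\qquad H(s)=|X(s)|^2+M(s).$$
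Doob's inequality gives $\dbP(\sup_{s\ges\tau}M(s)>\lambda M(\tau)\,|\,\cF_\tau)\les\lambda^{-\gamma}$. With \eqref{Phi} and H\"older's inequality, this yields
\begin{equation}\label{M}
\dbE^a_\tau\Xi_1\les\dbE^a_\tau\sup_{s\ges\tau}M(s)\les KM(\tau).
\end{equation}
Under $\dbP^a$, the drift in \eqref{state} is $(A+FC)X+(B+FD)u+b+F\sigma$. Therefore
\begin{equation}\label{Xest}
\dbE^a_\tau\sup_{s\ges\tau}|X(s)|^2\les K\Big(H(\tau)+\dbE^a_\tau\int_\tau^T|u|^2ds\Big).
\end{equation}
The constants in this proof do not depend on $a,x,u,\tau$.

\smallskip

{\it Step 1. Two conditional bounds.} Apply \eqref{Xest} to the control $u\one_{[t,\tau]}$. Since $c\les L$, there is a $K_0$ such that
\begin{equation}\label{upper}
\dbE^a_\tau\cC_a(\tau;u\one_{[t,\tau]})\les K_0H(\tau),\qquad a\in\sA.
\end{equation}
By Lemma \ref{L-domain}, $u\in\sH_{a_0}$. Hence $Y_0(s)=\dbE^{a_0}_s\cC_{a_0}(s;u)$ is well defined. It has a continuous version, since the filtration is Brownian.

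Fix $\tau$, and put $u'=u\one_{(\tau,T]}$ and $\mathcal I=\dbE^{a_0}_\tau\int_\tau^T|u|^2ds$. The state is the sum of the state under $u\one_{[t,\tau]}$ and the homogeneous response to $u'$. Expanding the cost, and using \eqref{M}, \eqref{Xest} and the Cauchy--Schwarz inequality, we get
$$Y_0(\tau)\ges\dbE^{a_0}_\tau\cC^0_{a_0}(\tau;u')-K\big(H(\tau)+\sqrt{H(\tau)\mathcal I}\,\big).$$
Testing \eqref{UC} with $\one_Ou'$ for all $O\in\cF_\tau$ gives $\beta_{a_0}(\tau,t)\dbE^{a_0}_\tau\cC^0_{a_0}(\tau;u')\ges\delta\mathcal I$. Consequently,
\begin{equation}\label{lower}
\dbE^{a_0}_\tau\int_\tau^T|u|^2ds\les K\big(Y_0(\tau)^++H(\tau)\big).
\end{equation}

{\it Step 2. The stopped control is in $\sU^p$.} Define
$$\tau^*=\inf\{s:Y_0(s)\ges(K_0+1)H(s)\}\wedge T,$$
and let $X^*$ be the state under $u^*$. On $\{\tau<\tau^*\}$ we have $X^*(\tau)=X(\tau)$ and $Y_0(\tau)<(K_0+1)H(\tau)$. On $\{\tau\ges\tau^*\}$ the control $u^*$ vanishes after $\tau$. So \eqref{lower} gives, for every $\tau$,
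$$\dbE^{a_0}_\tau\int_\tau^T|u^*|^2ds\les K\big(|X^*(\tau)|^2+M(\tau)\big).$$
By \eqref{M} and \eqref{Xest}, the continuous nondecreasing process
$$N(s)=\sup_{[t,s]}|X^*|^2+\sup_{[t,s]}M+\int_t^s|u^*|^2ds'$$
therefore satisfies $\dbE^{a_0}_\tau N(T)\les K_1N(\tau)$ for all $\tau$, with some constant $K_1$.

We now argue as in Gehring's lemma \cite{Gehring}; see \cite{Kazamaki} for its martingale form. Let $\lambda_0=N(t)=|x|^2+M(t)$ and $\mu(\lambda)=\dbE^{a_0}[(N(T)-\lambda)^+]\les K_1\lambda_0$. For $\lambda\ges\lambda_0$, the choice $\tau=\inf\{s:N(s)>\lambda\}\wedge T$ gives
$$\mu(\lambda)\les K_1\lambda\,\dbP^{a_0}(N(T)>\lambda)=-K_1\lambda\mu'(\lambda)\quad\hbox{a.e.}$$
Thus $\lambda^{1/K_1}\mu(\lambda)$ is nonincreasing, and
$$\dbP^{a_0}(N(T)>2\lambda)\les\mu(\lambda)/\lambda\les K_1(\lambda_0/\lambda)^{1+1/K_1},\qquad\lambda\ges\lambda_0.$$
By \eqref{change}, $\|N(T)\|_{L^{p/2}(\dbP)}\les K\lambda_0$ for $p=\min\{2+1/K_1,2\gamma\}$. This proves \eqref{ball}.

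\smallskip

{\it Step 3. The cost does not increase.} Since $u^*\in\sU^{2+}$, there is an $a\in\sA$ with $J(u^*)=J_a(u^*)$. By \eqref{upper} and the definition of $\tau^*$,
$$Y_0(\tau^*)\ges\dbE^a_{\tau^*}\cC_a(\tau^*;u^*)+\one_{\{\tau^*<T\}}.$$
On $\{\tau^*=T\}$ both sides equal $\xi$. Let $a'\in\sA$ equal $a$ on $[t,\tau^*]$ and $a_0$ afterwards. Then $\dbP^{a'}=\dbP^a$ on $\cF_{\tau^*}$, and $\dbE^{a'}_{\tau^*}=\dbE^{a_0}_{\tau^*}$. Lemma \ref{L-dual}(ii) allows conditioning on $\cF_{\tau^*}$ and yields
$$J(u)\ges J_{a'}(u)=\dbE^a\Big[\int_t^{\tau^*}\beta_a(s,t)(f+c)ds+\beta_a(\tau^*,t)Y_0(\tau^*)\Big]\ges J(u^*)+e^{-LT}\dbP^a(\tau^*<T).$$
This completes the proof.
\end{proof}

\section{The Optimality System and Open-Loop Solvability}

Let $\bar u\in\sU^{2+}$, let $\bar X$ be its state, and let $(\bar Y,\bar Z)$ solve \eqref{BSDE}. Given processes $E,F$ with
\begin{equation}\label{incl}
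(E(s),F(s))\in\partial h(s,\bar Y(s),\bar Z(s))\qquad ds\times d\dbP\hbox{-a.e.},
\end{equation}
consider the adjoint equation
\begin{equation}\label{adj}
\left\{\begin{aligned}
&d\wt Y=-\big[(A+EI+FC)^\top\wt Y+(C+FI)^\top\wt Z+Q\bar X+S^\top\bar u+q\big]ds+\wt ZdW,\\
&\wt Y(T)=G\bar X(T)+g,
\end{aligned}\right.
\end{equation}
and the stationarity condition
\begin{equation}\label{stat}
(B+FD)^\top\wt Y+D^\top\wt Z+S\bar X+R\bar u+r=0.
\end{equation}
For a linear generator, \eqref{incl} fixes $(E,F)$, and we recover the FBSDE of \cite{LY}. In general $(E,F)$ is one of the unknowns. Related conditions for recursive utility in portfolio problems appear in \cite{EPQ2,JS}. The first result needs no uniform convexity.

\begin{theorem}\label{T-FBSDE}
Let {\rm(H1)--(H3)} hold and let $J$ be convex on $\sU^{2+}$. Then $\bar u\in\sU^{2+}$ minimizes $J$ over $\sU^{2+}$ if and only if \eqref{incl}--\eqref{stat} hold for some $(E,F)$.
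\end{theorem}

\begin{proof}
Let $u_1\in\sU^{2+}$, and let $X_1$ be its state for $x=0$ and $b=\sigma=0$. The data \eqref{data} of $\bar u+\e u_1$ are $\bar\Gamma+\e\Gamma_1+\e^2\Gamma_2$, with all three terms in $\sL^{1+}$. Here $\Gamma_1=(\xi_1,f_1)$ is given by
$$\xi_1=2\lan G\bar X(T)+g,X_1(T)\ran,\qquad f_1=2\lan Q\bar X+S^\top\bar u+q,X_1\ran+2\lan S\bar X+R\bar u+r,u_1\ran.$$
For $(E,F)$ satisfying \eqref{incl}, write $\Phi=\Phi(\cdot,t)$. It\^o's formula for $\Phi\lan\wt Y,X_1\ran$ gives
\begin{equation}\label{duality}
\begin{aligned}
\ell(E,F;u_1)&\equiv\dbE\Big[\Phi(T)\xi_1+\int_t^T\Phi f_1ds\Big]\\
&=2\dbE\int_t^T\Phi\lan(B+FD)^\top\wt Y+D^\top\wt Z+S\bar X+R\bar u+r,u_1\ran ds.
\end{aligned}
\end{equation}
The stochastic integral has mean zero, because $\wt Y,\wt Z,X_1,u_1$ have moments of some order greater than two and $\Phi$ has all moments.

\smallskip

{\it Step 1. The directional derivative.} We claim that
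\begin{equation}\label{deriv}
\lim_{\e\downarrow0}\frac{J(\bar u+\e u_1)-J(\bar u)}\e=\max\{\ell(E,F;u_1):(E,F)\hbox{ satisfies \eqref{incl}}\}.
\end{equation}
The difference quotient is the initial value of the BSDE with data $\Gamma_1+\e\Gamma_2$ and generator
$$h_\e(s,y,z)=\e^{-1}\big[h(s,\bar Y+\e y,\bar Z+\e z)-h(s,\bar Y,\bar Z)\big].$$
These generators satisfy (H2) with the same $L$. They converge pointwise to the support function $h_0$ of $\partial h(s,\bar Y,\bar Z)$. Let $(y^0,z^0)$ solve the BSDE with generator $h_0$ and data $\Gamma_1$. It also solves the BSDE with generator $h_\e$ and data $\Gamma_1+(0,(h_0-h_\e)(\cdot,y^0,z^0))$. By \eqref{lin} and dominated convergence, the quotient tends to $y^0(t)$. The affine minorants of $h_0$ are those satisfying \eqref{incl} and $c\les0$. So Lemma \ref{L-dual}(i), applied to $h_0$, gives \eqref{deriv}.

If \eqref{stat} holds, then all directional derivatives are nonnegative, by \eqref{duality} and \eqref{deriv}. Since $J$ is convex, $\bar u$ is a minimizer.

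\smallskip

{\it Step 2. Necessity.} We need one pair $(E,F)$ that works for all directions. For $\Pi=(\Pi_1,\Pi_2)\in L^2_\dbF(t,T;\dbR^2)$, put $\Phi^\Pi=1+\int_t^\cdot\Pi_1ds+\int_t^\cdot\Pi_2dW$, and let
$$\sK=\big\{\Pi\bigm|\Phi^\Pi\ges0\hbox{ and }\Pi\in\Phi^\Pi\,\partial h(s,\bar Y,\bar Z)\hbox{ a.e.}\big\}.$$
The cone over a compact convex set is closed and convex, and $\Pi\mapsto\Phi^\Pi$ is affine and continuous. Hence $\sK$ is closed and convex.

The elements of $\sK$ are exactly the pairs $(E\Phi,F\Phi)$ with $(E,F)$ as in \eqref{incl}. Indeed, given $\Pi\in\sK$, take $(E,F)=\Pi/\Phi^\Pi$ where $\Phi^\Pi>0$, and any measurable subgradient elsewhere. Then $\Phi^\Pi$ solves the linear equation for $\Phi$. By \eqref{Phi}, $\sK$ is bounded, and hence weakly compact.

We may thus regard $\ell$ as a function of $(\Pi,u_1)$. It is affine in $\Pi$, and linear and continuous in $u_1\in\sU^4$. It is weakly continuous in $\Pi\in\sK$. This is clear when $\Gamma_1$ is replaced by a bounded truncation, and by \eqref{Phi} the truncation error tends to zero uniformly on $\sK$. If $\bar u$ is a minimizer, the minimax theorem \cite{Sion} and \eqref{deriv} give
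$$\max_{\Pi\in\sK}\inf_{u_1\in\sU^4}\ell=\inf_{u_1\in\sU^4}\max_{\Pi\in\sK}\ell\ges0.$$
For a maximizing $\Pi$, the linear functional $\ell(E,F;\cdot)$ is nonnegative, hence zero. Now \eqref{duality} gives \eqref{stat}.
\end{proof}

\begin{theorem}\label{T-open}
Let {\rm(H1)--(H4)} hold. Then Problem {\rm(LQR)} is open-loop solvable at $(t,x)$, and every optimal control satisfies the bound \eqref{ball}. A control $\bar u\in\sU^2$ is optimal if and only if it belongs to $\sU^{2+}$ and \eqref{incl}--\eqref{stat} hold for some $(E,F)$. Under {\rm(H4)$'$} the optimal control is unique.
\end{theorem}

\begin{proof}
By Theorem \ref{T-stop}, the infimum of $J$ over $\sU^2$ equals its infimum over the ball \eqref{ball}, and every optimal control lies in this ball. The space $\sU^p$ is reflexive, and $J$ is convex and continuous on it. So the infimum is attained. The infima over $\sU^2$ and $\sU^{2+}$ coincide, so Theorem \ref{T-FBSDE} gives the characterization.

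Let $\bar u$ be optimal, and let $a$ be the minorant built from its pair $(E,F)$ as in Lemma \ref{L-dual}(i). By \eqref{stat} and \eqref{duality},
$$J(u)\ges J_a(u)=J_a(\bar u)+J^0_a(u-\bar u)=J(\bar u)+J^0_a(u-\bar u),\qquad u\in\sU^{2+}.$$
Under (H4)$'$ this proves uniqueness.
\end{proof}

The uniform convexity in (H4) cannot be dropped, even if $h$ is linear and $J_a$ has a minimizer in $\sH_a$.

\begin{example}
Let $n=1$, $m=2$, $h=-z$, $dX=u_1ds+u_2dW$, $x\ne0$, $\xi=0$, and
$$f=\frac{|u-\Theta X|^2}{1+|\Theta|^2},\qquad\Theta(s)=\Big(-\frac2{(T-s)^2},\frac2{T-s}\Big)^\top.$$
The weights are bounded and positive semi-definite. Let $a=(0,-1,0)$. The only control with $f=0$ is $u=\Theta X$. For this control, $\dbE X(s)^2=x^2$ and $\dbE^aX(s)^2=x^2(T-s)^4/(T-t)^4$ for $s<T$. Hence $u\in\sH_a\setminus\sU^2$. Truncating $u$ shows that $\inf_{\sU^2}J=0$, and this infimum is not attained.
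\end{example}

\section{The Stochastic Riccati Equation and Closed-Loop Solvability}

For bounded processes $E,F$, put
\begin{align*}
\BQ&=PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q+EP+F(PC+C^\top P+\Lambda),\\
\BS&=(B+FD)^\top P+D^\top(PC+\Lambda)+S,\qquad\BR=R+D^\top PD.
\end{align*}
The {\it Riccati system} associated with $(E,F)$ is
\begin{gather}
dP=-(\BQ-\BS^\top\BR^{-1}\BS)ds+\Lambda dW,\qquad P(T)=G,\label{Ric}\\
\left\{\begin{aligned}
&d\eta=-\big[(A+EI+FC)^\top\eta+(C+FI)^\top(\zeta+P\sigma)+\Lambda\sigma+Pb+q+\BS^\top v\big]ds+\zeta dW,\\
&\eta(T)=g,
\end{aligned}\right.\label{eta}\\
\Psi=-\BR^{-1}\BS,\qquad v=-\BR^{-1}\big[(B+FD)^\top\eta+D^\top(\zeta+P\sigma)+r\big].\label{fb}
\end{gather}
In a {\it solution}, $P$ is symmetric and bounded, $\BR$ is uniformly positive definite, $\sup|\eta|\in L^{2+}$, and $\int_t^T(|\Lambda|^2+|\zeta|^2)ds<\infty$ a.s.

We use the following result for the classical problem, in which $h=0$ and $b,\sigma,q,r,g$ vanish.

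\begin{theorem}[Sun--Xiong--Yong {\cite[Section 6]{SXY}}; Sun--Li--Yong \cite{SLY}]\label{T-SXY}
Suppose that the coefficients are bounded and that the classical cost satisfies $J(t,0;u)\ges\delta\|u\|^2_{\sU^2}$ on $\sU^2$, for some $\delta>0$. Then \eqref{Ric} with $E=F=0$ has a solution with $P$ symmetric and bounded, $\Lambda$ square integrable, and $\BR$ uniformly positive definite. For every $x$, the unique optimal pair satisfies $u=\Psi X$. For deterministic coefficients one can take $P$ deterministic and $\Lambda=0$.
\end{theorem}

\subsection{Affine generators}

\begin{theorem}\label{T-affine}
Let {\rm(H1)--(H2)} hold with $h=Ey+Fz+c$, and let $a=(E,F,c)$ be uniformly convex. Then Problem {\rm(LQR)} has a unique optimal control for every $x$. The Riccati system has a solution for which $v\in\sU^{2+}$ and the outcome of $(\Psi,v)$ is optimal for every $x$. Thus the problem is closed-loop solvable at $t$. If all data are deterministic, one can take $\Lambda=0$ and $\zeta=0$, with $\Psi$ deterministic and bounded.
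\end{theorem}

\begin{proof}
By Theorem \ref{T-open}, there is a unique optimal pair $(X_x,u_x)$, and $u_x\in\sU^{2+}$.

\smallskip

{\it Step 1. The equation for $P$.} Consider homogeneous data. As a variant of the substitution in \cite[Section 3]{LY}, put $(\widehat X,\widehat u)=\Phi(\cdot,t)^{1/2}(X,u)$. The map $u\mapsto\widehat u$ is an isomorphism from $\sH_a$ onto $\sU^2$. By It\^o's formula it turns $J_a$, up to a constant, into the classical cost with the same weights and with the bounded coefficients
$$\widehat A=A+\tfrac12FC+\big(\tfrac12E-\tfrac18F^2\big)I,\quad\widehat B=B+\tfrac12FD,\quad\widehat C=C+\tfrac12FI,\quad\widehat D=D.$$
Direct substitution gives
$$P\widehat A+\widehat A^\top P+\widehat C^\top P\widehat C+\Lambda\widehat C+\widehat C^\top\Lambda+Q=\BQ,\qquad\widehat B^\top P+D^\top(P\widehat C+\Lambda)+S=\BS.$$
So Theorem \ref{T-SXY} provides a solution of \eqref{Ric}. It also shows that, for homogeneous data, the minimizer of $J_a$ over $\sH_a$ satisfies $u=\Psi X$.

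Choose $\kappa$ with $P+\kappa I\ges0$. Since ${\rm tr}[(P+\kappa I)\BS^\top\BR^{-1}\BS]\ges0$, the drift of ${\rm tr}[(P+\kappa I)^2]$ is at least $\frac12|\Lambda|^2-K$. Hence $\dbE_\tau\int_\tau^T|\Lambda|^2ds\les K$ for all $\tau$. By the energy inequalities \cite{Kazamaki}, $\int_t^T|\Lambda|^2ds$ has moments of all orders. So does $\int_t^T|\Psi|^2ds$.

\smallskip

{\it Step 2. The equation for $\eta$.} Let $(\bar X,\bar u)$ be any state-control pair, and relate $(\wt Y,\wt Z)$ to $(\eta,\zeta)$ by
\begin{equation}\label{decouple}
\wt Y=P\bar X+\eta,\qquad\wt Z=\Lambda\bar X+P(C\bar X+D\bar u+\sigma)+\zeta.
\end{equation}
The left side of \eqref{stat} then equals $\BR(\bar u-\Psi\bar X-v)$, with $v$ as in \eqref{fb}. By It\^o's formula and \eqref{Ric}, equation \eqref{adj} is equivalent to \eqref{eta} with $\BS^\top v$ replaced by $\BS^\top(\bar u-\Psi\bar X)$. Therefore
\begin{equation}\label{equiv}
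\hbox{\eqref{adj} and \eqref{stat} hold}\quad\Longleftrightarrow\quad\hbox{\eqref{eta} holds and }\bar u=\Psi\bar X+v.
\end{equation}
Apply this to the optimal pair $(X_0,u_0)$. We obtain a solution $(\eta,\zeta)$ with $\sup|\eta|\in L^{2+}$. By Step 1 and H\"older's inequality, $v=u_0-\Psi X_0\in\sU^{2+}$.

\smallskip

{\it Step 3. Other initial states.} The pair $(X_x-X_0,u_x-u_0)$ satisfies \eqref{adj}--\eqref{stat} with homogeneous data and initial state $x$. By Theorem \ref{T-FBSDE} it minimizes the corresponding $J_a$ over $\sU^{2+}$, and by density over $\sH_a$. Step 1 gives $u_x-u_0=\Psi(X_x-X_0)$. Hence $u_x=\Psi X_x+v$ is the outcome of $(\Psi,v)$.

For deterministic data, take $P$ deterministic. Then \eqref{eta} is a linear BSDE with bounded deterministic coefficients and deterministic data, so $\zeta=0$.
\end{proof}

\subsection{Convex generators}

\begin{theorem}\label{T-convex}
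Let {\rm(H1)--(H3)} and {\rm(H4)$'$} hold. A control $\bar u\in\sU^{2+}$ is the optimal control at $(t,x)$ if and only if there are $(E,F)$ satisfying \eqref{incl}, and a solution of the associated Riccati system, such that $\bar u=\Psi\bar X+v$.
\end{theorem}

\begin{proof}
If $\bar u$ is optimal, Theorem \ref{T-open} gives $(E,F)$ satisfying \eqref{incl}--\eqref{stat}. By (H4)$'$, the generator $Ey+Fz$ is uniformly convex. By Theorem \ref{T-open} again, $\bar u$ is the optimal control for this generator. Now apply Theorem \ref{T-affine}.

Conversely, define $(\wt Y,\wt Z)$ by \eqref{decouple}. By \eqref{equiv}, it satisfies \eqref{adj}--\eqref{stat}. Since $\sup|\wt Y|\in L^2$, It\^o's formula for $|\wt Y|^2$ and localization show that $\wt Z$ is square integrable. So $(\wt Y,\wt Z)$ is the adapted solution of \eqref{adj}, and Theorem \ref{T-open} applies.
\end{proof}

For nonlinear $h$, the pair $(E,F)$, and with it $(\Psi,v)$, may depend on $x$. Section 6 shows that this cannot be avoided in general. In the following case the dependence disappears, and a single equation for $P$ remains. For $n=1$ and $\psi\in\dbR^m$, put $z(\psi)=\Lambda+2P(C+D\psi)$ and
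$$\cH(\psi)=2P(A+B\psi)+P(C+D\psi)^2+2\Lambda(C+D\psi)+Q+2S^\top\psi+\psi^\top R\psi.$$

\begin{corollary}
Let {\rm(H1)--(H3)} and {\rm(H4)$'$} hold. Suppose that $n=1$, that $b,\sigma,q,r,g$ vanish, and that $h$ is positively homogeneous of degree one in $(y,z)$. Then the equation
$$dP=-\min_{\psi\in\dbR^m}\big\{\cH(\psi)+h(s,P,z(\psi))\big\}ds+\Lambda dW,\qquad P(T)=G,$$
has a solution with $P$ bounded, and a minimizer $\Psi$, such that the outcome of $(\Psi,0)$ is optimal for every $x$. The optimal cost is $P(t)x^2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T-convex} with $x=1$. For homogeneous data, the construction in Theorem \ref{T-affine} gives $v=0$. So $\bar u=\Psi\bar X$ and $\bar X>0$. We have
\begin{equation}\label{square}
\cH(\psi)+EP+Fz(\psi)=\BQ+2\BS^\top\psi+\psi^\top\BR\psi\ges\BQ-\BS^\top\BR^{-1}\BS,
\end{equation}
with equality at $\psi=\Psi$. By It\^o's formula, $(P\bar X^2,z(\Psi)\bar X^2)$ solves \eqref{BSDE} with generator $Ey+Fz$. So does $(\bar Y,\bar Z)$, because homogeneity and \eqref{incl} give $h(s,y,z)\ges Ey+Fz$ with equality at $(\bar Y,\bar Z)$. The first components of both solutions have suprema in $L^{1+}$, so the solutions coincide.

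Dividing by $\bar X^2$, we get $h(s,P,z(\Psi))=EP+Fz(\Psi)$. Together with \eqref{square}, this shows that the minimum in the statement is attained at $\Psi$ and equals $\BQ-\BS^\top\BR^{-1}\BS$. Finally, $J(t,x;xu)=x^2J(t,1;u)$ on $\sU^{2+}$, so $x\bar u$ is optimal for $x\ne0$. For $x=0$, (H4)$'$ shows that the zero control is optimal.
\end{proof}

\section{Necessity of the Conditions on the Generator}

In this section $h:[0,T]\times\dbR^2\to\dbR$ is deterministic. A {\it standard problem} is a Problem (LQR) with deterministic data on $[0,T]$ that satisfy (H1) and \eqref{standard}.

We first convert a failure of convexity or concavity of $h$ into the same failure for a function of the state. Recovering a generator from BSDEs on short intervals is an idea of \cite{BCHMP}; see \cite{Jiang} for its use with convexity.

\begin{lemma}\label{L-U}
Suppose that $h(s,\cdot,\cdot)$ is not convex (respectively, not concave) for $s$ in a set of positive measure. Then there are $0<t_1<t_2<t_3<T$ and $y_0,y_1,z_0,z_1\in\dbR$ with the following property. Put
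$$\chi(\alpha)=y_0+y_1\alpha+(z_0+z_1\alpha)[W(t_2)-W(t_1)],$$
and let $U(\alpha)=Y(t_1)$, where $Y$ solves \eqref{BSDE} with $\xi=0$ and $f=\chi(\alpha)\one_{[t_2,t_3]}/(t_3-t_2)$. Then $U$ is a deterministic Lipschitz function, and $U(1)+U(-1)-2U(0)$ is negative (respectively, positive).
\end{lemma}

\begin{proof}
The two cases are alike, and we treat the first. By continuity of $h(s,\cdot,\cdot)$, there are rational $y_0,y_1,z_0,z_1$ such that
$$\Delta(s)=h(s,y_0+y_1,z_0+z_1)+h(s,y_0-y_1,z_0-z_1)-2h(s,y_0,z_0)$$
is negative on a set of positive measure. Let $t_1\in(0,T)$ be a Lebesgue point of $\Delta$ in this set, and let $t_2=t_1+\kappa$.

Let $U_\kappa(\alpha)$ be the value at $t_1$ of the solution on $[t_1,t_2]$ with data $(\chi(\alpha),0)$. The martingale $\dbE_s\chi(\alpha)$ is the solution with the same terminal value and running term $-h(s,\dbE_s\chi(\alpha),z_0+z_1\alpha)$. By \eqref{lin} and \eqref{Phi}, for $|\alpha|\les1$,
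$$U_\kappa(\alpha)=y_0+y_1\alpha+\int_{t_1}^{t_2}h(s,y_0+y_1\alpha,z_0+z_1\alpha)ds+O(\kappa^{3/2}).$$
We can therefore fix $\kappa$ so small that $U_\kappa(1)+U_\kappa(-1)<2U_\kappa(0)$.

Let $y_*$ be the deterministic value at $t_2$ of the solution with zero data. For $\xi=0$ and $f=[\chi(\alpha)-y_*]\one_{[t_2,t_3]}/(t_3-t_2)$, \eqref{lin} and \eqref{Phi} give
$$|Y(t_2)-\chi(\alpha)|\les K(t_3-t_2)|\chi(\alpha)-y_*|.$$
Hence $Y(t_1)\to U_\kappa(\alpha)$ as $t_3\downarrow t_2$. Take $t_3$ close to $t_2$, and rename $y_0-y_*$ as $y_0$. The function $U$ is deterministic because the data involve only increments of $W$ after $t_1$. It is Lipschitz by \eqref{lin}.
\end{proof}

The identity $Y(t_1)=U(\alpha)$ extends to $\cF_{t_1}$-measurable $\alpha\in L^2$, first for simple $\alpha$ and then by continuity. We realize $U$ by a standard problem with $n=2$ and $m=1$. The component $X_1$ is controlled before $t_1$ and constant afterwards, and
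\begin{equation}\label{model}
\begin{gathered}
dX_2=(z_0+z_1X_1)\one_{[t_1,t_2]}dW,\qquad X_2(t)=y_0,\\
\xi=0,\qquad f=\frac{y_1X_1+X_2}{t_3-t_2}\one_{[t_2,t_3]}+Ru^2.
\end{gathered}
\end{equation}
Let $t<t_1$. Setting $u=0$ after $t_1$ leaves the state unchanged and does not increase the cost, so we consider only such controls. The cost is then computed on $[t,t_1]$ from the data $(U(X_1(t_1)),Ru^2)$.

\begin{theorem}\label{T-class}
Let $h$ be deterministic and satisfy {\rm(H2)}.

{\rm(i)} Every standard problem is open-loop solvable at every $(t,x)$ if and only if $h(s,\cdot,\cdot)$ is convex for a.e.\ $s\in[0,T]$.

{\rm(ii)} Every standard problem is closed-loop solvable at every $t$ if and only if $h(s,\cdot,\cdot)$ is affine for a.e.\ $s\in[0,T]$.

In both parts, necessity already follows from problems with $n=2$, $m=1$ and bounded data. Part {\rm(ii)} remains true if the gain $\Psi$ is required to be deterministic and bounded, as in \cite{LY}.
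\end{theorem}

\begin{proof}
Sufficiency follows from Theorems \ref{T-open} and \ref{T-affine}.

\medskip

{\it Necessity in} (i). Suppose that convexity fails, and take $U$ from Lemma \ref{L-U}. We make variance cheapest at time $t_1$, so that the controller would like to randomize the state at the last instant.

Choose $\e>0$ with $U(1)+U(-1)+2\e<2U(0)$. The function $U(\alpha)+\e\alpha^2$ is superlinear and lies strictly above its convex envelope at $0$. Hence it has an affine minorant $l$ that touches it at points $x_-<0<x_+$, but not at $0$. Choose a Lipschitz function $w\in C^2(\dbR)$ with $-2\e\les w''\les0$ that equals $l(\alpha)-\e\alpha^2$ on a large interval containing $[x_-,x_+]$. If the interval is large enough, then outside it $w$ decreases away from the origin faster than $U$ can. So, for some $d>0$ with $[-d,d]\subset(x_-,x_+)$,
\begin{equation}\label{w}
w\les U\hbox{ on }\dbR,\qquad w(x_\pm)=U(x_\pm),\qquad w<U\hbox{ on }[-d,d].
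\end{equation}
Complete \eqref{model} by
$$dX_1=u\one_{[0,t_1]}dW,\qquad X_1(t)=0,\qquad R(s)=\e+\theta(s)^{1/4},\qquad\theta(s)=|t_1-s|.$$
We write $X$ for $X_1$, and show that no optimal control exists when $t_1-t$ is small. The constants below do not depend on $t$ or on the control.

Suppose that $u$ is optimal. Let $u_k=(-k)\vee(u\wedge k)$, and let $Y_k$ be the solution on $[t,t_1]$ with data $(U(X(t_1)),Ru_k^2)$, where $X$ is the state under $u$. The sequence $Y_k$ is nondecreasing, and $Y_k(t)\uparrow J(u)<\infty$ by Lemma \ref{L-mono}. Put $\Omega_s=\{x_-\les X(s)\les x_+\}$.

\smallskip

{\it Step 1. For each $s\in[t,t_1)$ and each $k$,}
\begin{equation}\label{face}
Y_k(s)\les w(X(s))+K\theta(s)\quad\hbox{a.s.\ on }\Omega_s.
\end{equation}
Let $0<\kappa<t_1-s$. Using the increment of $W$ on $[t_1-\kappa,t_1]$, choose an $\cF_{t_1}$-measurable $\alpha$ with $\dbE_{t_1-\kappa}\alpha=X(s)$, such that $\alpha\in\{x_-,x_+\}$ on $\Omega_s$ and $\alpha=X(s)$ elsewhere. Write $\alpha-X(s)=\int_s^{t_1}vdW$, with $v=0$ before $t_1-\kappa$. This martingale is bounded, so $\dbE_{t_1-\kappa}[(\int v^2ds')^2]\les K$. On $\Omega_s$,
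$$\dbE_{t_1-\kappa}\Big[U(\alpha)+\e\int_s^{t_1}v^2ds'\Big]=\dbE_{t_1-\kappa}\big[l(\alpha)-\e\alpha^2+\e(\alpha-X(s))^2\big]=w(X(s)).$$
Let $Y^v$ be the solution on $[s,t_1]$ with data $(U(\alpha),Rv^2)$. By \eqref{lin} and \eqref{Phi}, $|Y^v(t_1-\kappa)-w(X(s))|\les K\kappa^{1/4}$ on $\Omega_s$. A second application, on $[s,t_1-\kappa]$, gives
$$Y^v(s)\les w(X(s))+K\theta(s)+K\kappa^{1/4}\quad\hbox{on }\Omega_s.$$
Since $\kappa$ is arbitrary, it remains to prove that $Y_k(s)\les Y^v(s)$.

If this fails, the event $O=\{Y_{k_0}(s)\ges Y^v(s)+\rho\}$ has positive probability for some $k_0$ and some $\rho>0$. Let $u'$ equal $v$ on $(s,t_1]\times O$ and $u$ elsewhere. Let $Y_k'$ be the solution with the terminal value produced by $u'$, and with running term $Rv^2$ on $(s,t_1]\times O$ and $Ru_k^2$ elsewhere. For $k\ges k_0$,
$$Y'_k(s)=\one_OY^v(s)+\one_{O^c}Y_k(s)\les Y_k(s)-\rho\one_O.$$
By \eqref{strict}, $Y_k'(t)\les Y_k(t)-\rho\dbP(O)^2/K$. Lemma \ref{L-mono} then gives $J(u')<J(u)$, a contradiction. This proves \eqref{face}.

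\smallskip

{\it Step 2. If $t_1-t$ is small, then for each $s\in[t,t_1)$,}
\begin{equation}\label{energy}
\dbE_s\Big[\Big(\int_s^{t_1}\theta^{1/4}u^2ds'\Big)^{1/2}\Big]\les K\theta(s)^{1/4}\quad\hbox{a.s.\ on }\Omega_s.
\end{equation}
Let $\varphi(s,\alpha)=w(\alpha)-\theta(s)^{1/2}\sqrt{1+\alpha^2}$. Then $|\varphi|\les K\sqrt{1+\alpha^2}$, $|\varphi_\alpha|\les K$ and $\varphi_{\alpha\alpha}\ges-2\e-\theta^{1/2}$. For every $\pi\in\dbR$ and all small $\theta$,
\begin{align*}
&\varphi_s+\tfrac12\varphi_{\alpha\alpha}\pi^2+h(s,\varphi,\varphi_\alpha\pi)+R\pi^2\\
&\qquad\ges\big(\tfrac12\theta^{-1/2}-K\big)\sqrt{1+\alpha^2}+\big(\theta^{1/4}-\tfrac12\theta^{1/2}\big)\pi^2-K|\pi|\ges\tfrac12\theta^{1/4}\pi^2.
\end{align*}
Here we used $K|\pi|\les\frac14\theta^{1/4}\pi^2+K^2\theta^{-1/4}$.

Let $X^k$ be the state under $u_k$, and let $\widehat Y_k$ be the solution with data $(U(X^k(t_1)),Ru_k^2)$. By It\^o's formula, $\varphi(s,X^k(s))$ solves \eqref{BSDE} on $[t,t_1]$ with data in $\sL^2$. Its terminal value is $w(X^k(t_1))$, and its running term is at most $(R-\frac12\theta^{1/4})u_k^2$. By \eqref{w} and \eqref{strict},
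$$\widehat Y_k(s)-\varphi(s,X^k(s))\ges\frac1K\Big\{\dbE_s\Big[\Big(\int_s^{t_1}\theta^{1/4}u_k^2ds'\Big)^{1/2}\Big]\Big\}^2.$$
Since $u_k\to u$ in $\sU^2$, both $X^k(s)-X(s)$ and $\widehat Y_k(s)-Y_k(s)$ tend to $0$ in $L^2$, and a.s.\ along a subsequence. By \eqref{face}, the upper limit of the left side along this subsequence is at most $K\theta(s)^{1/2}$ on $\Omega_s$. Monotone convergence gives \eqref{energy}.

\smallskip

{\it Step 3. The contradiction.} Let $s_j=t_1-2^{-j}(t_1-t)$ and $\tau=\inf\{s:|X(s)|=d\}\wedge t_1$. We have $\{\tau>s_j\}\subseteq\Omega_{s_j}$, and $\theta\ges\theta(s_j)/2$ on $[s_j,s_{j+1}]$. By Davis' inequality and \eqref{energy},
\begin{align*}
d\,\dbP\Big(\sup_{[t,t_1]}|X|\ges d\Big)&\les K\dbE\Big[\Big(\int_t^\tau u^2ds\Big)^{1/2}\Big]\les K\sum_{j\ges0}\dbE\Big[\one_{\Omega_{s_j}}\Big(\int_{s_j}^{s_{j+1}}u^2ds\Big)^{1/2}\Big]\\
&\les K\sum_{j\ges0}\theta(s_j)^{1/8}\les K(t_1-t)^{1/8}.
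\end{align*}
For small $t_1-t$, the event $\{\sup|X|<d\}$ thus has positive probability. On this event, \eqref{face} holds at every $s_j$. Letting $j\to\infty$ with $k=1$ gives $U(X(t_1))\les w(X(t_1))$. This contradicts \eqref{w}.

\medskip

{\it Necessity in} (ii). Closed-loop solvability implies open-loop solvability, so $h$ is convex by (i). Suppose that $h(s,\cdot,\cdot)$ is not affine on a set of positive measure. Lemmas \ref{L-U} and \ref{L-dual}(i) give a function $U$ that is convex, Lipschitz and not affine. Its limiting slopes at $\mp\infty$ satisfy $k_-<k_+$. Complete \eqref{model} by $dX_1=u\one_{[0,t_1]}ds$ and $R=1$.

For this problem, \eqref{adj} has bounded coefficients, a bounded free term $q$, and zero terminal value. So $\wt Y$ is bounded. Since $D=0$, Theorem \ref{T-open} and \eqref{stat} show that the optimal control is bounded by a constant independent of $(t,x)$.

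Suppose that the problem is closed-loop solvable at $t=t_1-\kappa$. The outcome of an affine strategy is affine in $x$. Being uniformly bounded, the optimal control $u$ therefore does not depend on $x$. Put $\nu=\kappa^{-1}\dbE\int_t^{t_1}uds$. For $|\lambda|\les1$ and the initial state $(x_1,y_0)$, \eqref{lin} and \eqref{Phi} on $[t,t_1]$ give
$$0\les\frac{J(u+\lambda\one_{[t,t_1]})-J(u)}\kappa\les\dbE\frac{U(X_1(t_1)+\lambda\kappa)-U(X_1(t_1))}\kappa+2\lambda\nu+\lambda^2+K\kappa^{1/2}.$$
Letting $x_1\to\pm\infty$, we obtain $0\les\lambda(k_\pm+2\nu)+\lambda^2+K\kappa^{1/2}$. Use $\lambda$ with $k_-$ and $-\lambda$ with $k_+$, and add the two inequalities:
$$\lambda(k_+-k_-)\les2\lambda^2+K\kappa^{1/2}.$$
This is false if we first take $\lambda>0$ small and then take $\kappa$ small.
\end{proof}

\section{Conclusions}

Among deterministic Lipschitz generators, the convex ones are exactly those for which all standard problems have optimal controls. The affine ones are exactly those for which all standard problems have optimal affine strategies. For a convex generator with one uniformly convex minorant, stopping reduces the problem with $L^1$ data to a problem in $\sU^p$ with $p>2$. Under (H4) this gives existence and the FBSDE characterization, and under (H4)$'$ it gives uniqueness and the Riccati characterization.

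Several questions remain open. Our necessity results are for deterministic generators only. Without uniform convexity, Theorem \ref{T-FBSDE} concerns minimization over $\sU^{2+}$ only, and we have not extended the Riccati characterization with pseudo-inverses of \cite{LY}. We also do not know whether, for a general convex generator, the optimal controls come from a nonlinear state feedback whose closed-loop system is uniquely solvable.

\end{document}
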